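# The Pfaffian Rank of the Real Correlated Jacobi and Cauchy-Lorentz Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Pfaffian point processes, each with at most $p$ particles, that a linear combination needs to reproduce the eigenvalue distribution of the real correlated $p\times p$ Jacobi ensemble with $n_1$ and $n_2$ degrees of freedom. Let $p\geq3$, and let the two correlation matrices be non-proportional. The number is finite exactly when $\mu=n_1+n_2-p$ is an even integer. For even $\mu$ and an effective correlation matrix with distinct eigenvalues, it lies between $\mu^{(1/2-o(1))p}$ and $\mu^{(1+o(1))p}$ as $p\to\infty$. The eigenvalues themselves form a Pfaffian process only if $p=3$ and $n_1+n_2=5$, which excludes all integers $n_1,n_2\geq p$. For $p\geq 3$, no finite number suffices for the real Wishart ensemble with non-scalar covariance or for the GOE with a non-scalar source.

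## 1 Introduction

The Jacobi ensemble describes the generalized eigenvalues of two independent sample covariance matrices [2]. When the two populations have the same covariance, its correlation functions are determinants of one kernel for complex data and Pfaffians of one kernel for real data [3, 4, 5]. Most exact calculations start from this structure.

Wirtz, Waltner, Kieburg and Kumar [1] studied unequal covariances. They mapped the model to a correlated Cauchy-Lorentz ensemble and showed that the complex case remains determinantal. In the real case they computed the level density, but no higher correlation functions, because the necessary group integral was unknown. They proposed to simplify this case by doubling all dimensions and making the correlation matrix doubly degenerate.

Several results suggest that some Pfaffian structure might survive. For the real Wishart ensemble with one spike, Mo [6] and Wang [7] wrote the joint density as a contour integral of Pfaffian ensembles; see also [8, 9]. For a doubly degenerate covariance, Wirtz, Kieburg and Guhr [10] found a Pfaffian for the distribution of the largest eigenvalue. In the opposite direction, Borodin and Rains [11] studied the dimension of the set of Pfaffian processes on a finite space, and a Pfaffian kernel was recently excluded for $p$-adic matrices of size at least three [12]. We know of no earlier proof that the real correlated Jacobi or Wishart ensemble lacks such a kernel.

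We prove this, and we measure how far the ensembles are from having one. We allow sums of Pfaffians with arbitrary measurable complex kernels, requiring only that each kernel describes finitely many particles. For $p\ge3$ and non-trivial correlations, no finite sum exists unless $\mu=n_1+n_2-p$ is even. The doubling of [1] always produces an even $\mu$ from integer dimensions. If the original correlation eigenvalues are distinct and no kernel has more particles than the ensemble, the number of terms then grows faster than exponentially in $p$.

The proof uses the standard method of bounding a tensor rank by the rank of a flattening [13]. The method does not apply directly, since the factor $|x-y|$ gives even the uncorrelated density infinite rank. The main step is to show that any sum of Pfaffians yields a low-rank representation of the density with the absolute values removed.

In section 2 we define the ensemble and its Pfaffian rank. The rank inequality is derived in section 3, using an algebraic lemma proved in appendix A. In section 4 we analyze the singularities of the group integral, and in section 5 we obtain the bounds. Section 6 treats the Wishart ensemble and the GOE with a source. We summarize in section 7.

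## 2 Correlated Jacobi Ensemble and Pfaffian Rank

Let $F$ and $B$ be independent real matrices of sizes $p\times n_1$ and $p\times n_2$, whose columns are independent centered Gaussians with covariances $C_F$ and $C_B$. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_p)>0$ contain the eigenvalues of $C_F^{-1}C_B$. The eigenvalues $b_i>0$ of $(FF^T)^{-1}BB^T$ have the correlated Cauchy-Lorentz density [1, 2]

$$
\rho(b)\propto|\Delta(b)|\prod_{i=1}^p b_i^{(n_2-p-1)/2}\int_{\mathrm O(p)}dO\,\det(ObO^T+\Lambda)^{-(\mu+p)/2}. \tag{1}
$$

Here $\Delta(b)=\prod_{i<j}(b_j-b_i)$ and $\mu=n_1+n_2-p$. Equation (1) is a probability density for all real $n_1,n_2>p-1$, and we admit all these values. In particular $\mu>p-2$.

The Jacobi eigenvalues are $(1-b_i)/(1+b_i)$. The Jacobian of this substitution can be absorbed into any kernel, so all results below hold for both ensembles.

A *kernel* on an interval $I$ is a measurable map $K:I^2\to\mathbb C^{2\times2}$ with $K(y,x)=-K(x,y)^T$. We write

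$$
\operatorname{Pf}K(x_1,\dots,x_m)=\operatorname{Pf}[K(x_i,x_j)]_{i,j\le m}.
$$

A point process is *Pfaffian* if its correlation functions of all orders have this form with one kernel. Determinantal processes are a special case.

We say that $K$ has *at most $M$ particles* if $\operatorname{Pf}K$ vanishes almost everywhere on $I^m$ for every $m>M$. The *Pfaffian rank* $\mathcal R$ of a $p$-point density $\rho$ is the least $R$, possibly infinite, such that

$$
\rho(x)=\sum_{r=1}^R c_r\operatorname{Pf}K_r(x_1,\dots,x_p)\quad\text{almost everywhere}, \tag{2}
$$

with $c_r\in\mathbb C$ and kernels $K_r$ having at most $p$ particles. No positivity or smoothness is required. A Pfaffian process has $\mathcal R=1$, and a mixture of $R$ Pfaffian processes has $\mathcal R\le R$.

For upper bounds we use Rains' theorem [5, Theorem 1.1]. For even $p$, a probability density proportional to $\det[\phi_j(x_i)]\operatorname{Pf}[\epsilon(x_i,x_j)]$ on any measure space defines a Pfaffian process, provided that $\epsilon$ is antisymmetric and the integrals $\iint\phi_i(x)\epsilon(x,y)\phi_j(y)$ exist. The choice $\epsilon(x,y)=\operatorname{sgn}(y-x)$ shows that every probability density

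$$
\operatorname{sgn}\Delta(x)\,\det[\phi_j(x_i)]_{i,j\le p},\qquad \phi_j\in L^1(I), \tag{3}
$$

defines a Pfaffian process. This also holds for odd $p$. To see it, adjoin an atom to the right of $I$, extend the $\phi_j$ by zero, and let $\phi_{p+1}$ be the indicator of the atom.

For $p=2$, the density (1) always has Rains' form, with $\phi_1=1$ and $\phi_2(x)=x$. We therefore assume **$p\geq3$** throughout.

## 3 A Rank Inequality for Sums of Pfaffians

In this section $I$ is an open interval, $A$ is a real analytic antisymmetric function on $I^p$, and $\rho=\operatorname{sgn}\Delta\cdot A$. For $a+a'\le p$ we put

$$
\operatorname{rk}_{a,a'}A=\sup_{z\in I^{p-a-a'}}\operatorname{rank}\,[A(x,y,z)]_{x\in I^a,\ y\in I^{a'}}. \tag{4}
$$

An upper bound on this quantity says that certain minors vanish. Such a bound is therefore preserved by analytic continuation, by pointwise limits, and by multiplication with functions of a single variable.

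We assume that (2) holds with finite $R$, where $K_r$ now has at most $M_r$ particles for arbitrary finite $M_r\geq p$. Our aim is to bound (4).

### 3.1 Reduction to a Sequence

Draw an infinite sequence of independent uniform points from a compact subinterval of $I$. Almost surely, Eq. (2) and the vanishing conditions hold on all tuples of distinct members. A subsequence $E$ is strictly monotone and converges to a point of $I$. It has the following property, as do all its infinite subsets.

**(I)** An analytic function on $I^n$ that vanishes on all increasing $n$-tuples from $E$ vanishes identically.

Indeed, one applies the identity theorem to one variable at a time, beginning with the variable nearest to the limit point.

We use Ramsey's theorem: if the $m$-subsets of an infinite set are colored with finitely many colors, then all $m$-subsets of some infinite subset have the same color. After shrinking $E$, each $\operatorname{Pf}K_r$ therefore vanishes either on all $m$-subsets or on none, for every $m\le M_r$. We lower $M_r$ to the largest $m$ for which it does not vanish. Terms with $M_r<p$ are discarded, since they do not contribute on $E$.

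Attach a plane $\Pi_x=\mathbb C^2$ to each $x\in E$. A kernel $K$ is the Gram matrix of an alternating form $\Omega$ on $\bigoplus_x\Pi_x$. Let $V$ be the quotient by the radical of $\Omega$. The rule

$$
\operatorname{Pf}(v_1\wedge\dots\wedge v_{2n})=\operatorname{Pf}[\Omega(v_i,v_j)]
$$

defines a linear functional on the even exterior algebra of $V$. If $\pi_x$ is the wedge of the two standard basis vectors of $\Pi_x$, then $\operatorname{Pf}K(x_1,\dots,x_m)=\operatorname{Pf}(\pi_{x_1}\wedge\dots\wedge\pi_{x_m})$.

The following statement is proved in appendix A.

**Lemma.** *Let $M\geq3$. Suppose that $\operatorname{Pf}K$ is nonzero on all $M$-subsets of an infinite set and zero on all larger finite subsets. After restriction to an infinite subset, one of the following holds.*

*(a) $V$ has dimension $2M$.*

*(b) There are vectors $e_x\in\Pi_x$ whose images span an $M$-dimensional space $L\subset V$, and any $M$ of these images are independent.*

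We shrink $E$ once more so that this applies to every $K_r$.

### 3.2 Removing the Sign

Consider functions $f(u,v)$ defined for distinct $u,v$ in a cofinite subset of $E$. We identify two such functions if they agree on a smaller cofinite subset. Call $f$ *separable* if it is a finite sum $\sum_i f_i(u)g_i(v)$. Sums and products of separable functions are separable.

We claim that, for $G$ analytic on $I^2$,

$$
\operatorname{sgn}(v-u)\,G(u,v)\ \text{ separable}\quad\Longrightarrow\quad G\equiv0. \tag{5}
$$

Suppose the sum has fewer than $n$ terms. Put $\sigma_{ij}=1$ for $i\le j$ and $\sigma_{ij}=-1$ for $i>j$. Then

$$
\det[\sigma_{ij}G(u_i,v_j)]_{i,j\le n}=0
$$

for all $u_1<v_1<\dots<u_n<v_n$ in a cofinite subset of $E$. By (I) the determinant vanishes on all of $I^{2n}$. Setting every $u_i=s$ and every $v_j=t$ gives $G(s,t)^n\det\sigma=0$. Adding the first row of $\sigma$ to the other rows shows that $\det\sigma=2^{n-1}$. This proves (5).

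By (5), for each $(s,t)\in I^2$ there is a linear functional $D_{s,t}$ on our function space that annihilates all separable functions and satisfies

$$
D_{s,t}[\operatorname{sgn}(v-u)G(u,v)]=G(s,t) \tag{6}
$$

for all analytic $G$. We define it on the direct sum of these two subspaces and extend it arbitrarily. No continuity is needed.

Now let $K$ be of type (b). Choose $f_x\in\Pi_x$ with $\pi_x=e_x\wedge f_x$, and let $W$ be a fixed wedge of an even number of vectors. We expand $\operatorname{Pf}(\pi_u\wedge\pi_v\wedge W)$ in its matrix entries. The entries $\Omega(e_u,e_v)$, $\Omega(e_u,f_v)$ and $\Omega(f_u,e_v)$ are separable, because $L$ has finite dimension. All other entries except $\Omega(f_u,f_v)$ depend on at most one of $u,v$. Hence

$$
\operatorname{Pf}(\pi_u\wedge\pi_v\wedge W)=-\Omega(f_u,f_v)\operatorname{Pf}(e_u\wedge e_v\wedge W)+\text{separable}.
$$

Applying $D_{s,t}$ componentwise, define

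$$
\omega(s,t)=-D_{s,t}\big[\Omega(f_u,f_v)\,e_u\wedge e_v\big]\in{\textstyle\bigwedge^2}L.
$$

Then

$$
D_{s,t}\operatorname{Pf}(\pi_u\wedge\pi_v\wedge W)=\operatorname{Pf}(\omega(s,t)\wedge W). \tag{7}
$$

By linearity this holds for every $W$ in the even exterior algebra. For a kernel of type (a) all entries are separable, and (7) holds with $\omega=0$.

### 3.3 The Inequality

For even $a\le p$, arbitrary $x\in I^a$ and distinct $w_1,\dots,w_{p-a}\in E$, we claim that

$$
\operatorname{sgn}\Delta(w)\,A(x,w)=\sum_r c_r\operatorname{Pf}_r\big(\omega_r(x_1,x_2)\wedge\dots\wedge\omega_r(x_{a-1},x_a)\wedge\pi_{w_1}\wedge\dots\wedge\pi_{w_{p-a}}\big). \tag{8}
$$

The index $r$ marks the objects belonging to $K_r$. For $a=0$ this is (2).

To pass from $a$ to $a+2$, write $w=(u,v,w')$. All but finitely many points of $E$ lie on one and the same side of all entries of $w'$. For such $u,v$ we have $\operatorname{sgn}\Delta(w)=\operatorname{sgn}(v-u)\operatorname{sgn}\Delta(w')$. Applying $D_{x_{a+1},x_{a+2}}$ and using (6) and (7) completes the induction.

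Next write $w=(y,z)$, where $z$ has $p-a-a'$ entries and is fixed. Each $\pi_{z_i}$ contains the factor $e_{z_i}$. A term of type (b) in (8) therefore depends on $x$ only through a vector in

$$
{\textstyle\bigwedge^a}\big(L_r/\operatorname{span}\{e_{z_i}\}\big),
$$

and it is linear in that vector. This space has dimension $\binom{M_r-p+a+a'}{a}$.

Consequently all minors of $[A(x,y,z)]_{x,y}$ larger than the sum of these dimensions vanish when the entries of the $y$'s and of $z$ are distinct points of $E$. By (I) they vanish everywhere. This is our first main result.

**Theorem 1.** *Let $p\ge3$ and let $A$ be analytic and antisymmetric on $I^p$. Suppose that $\operatorname{sgn}\Delta\cdot A$ has a representation (2) in which $K_r$ has at most $M_r$ particles, $p\le M_r<\infty$. Then, for even $a$ and $a+a'\le p$,*

$$
\operatorname{rk}_{a,a'}A\le\sum_{r=1}^R\binom{M_r-p+a+a'}{a}. \tag{9}
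$$

*In particular, $\operatorname{rk}_{a,a'}A\le\binom{a+a'}{a}\mathcal R$.*

We will combine this with the inequality

$$
\operatorname{rk}_{2,1}A\geq\operatorname{rk}_{1,1}A+1\qquad(A\not\equiv0). \tag{10}
$$

To prove it, fix $x_2$ and $z$ such that $A(x_1,x_2,y_0,z)\ne0$ for some $x_1,y_0$. All functions $A(x,x_2,\cdot\,,z)$, $x\in I$, vanish at $x_2$. The function $A(x_1,y_0,\cdot\,,z)$ does not, so it lies outside their span.

## 4 Singularities of the Group Integral

We now bound the ranks (4) from below for the density (1), without evaluating the group integral. Throughout, $q=\mu/2>0$.

### 4.1 Gaussian Representation

For a square matrix $v$ with non-negative entries, let

$$
\Phi(v)=\Big\langle\big|\det[\sqrt{v_{ij}}\,\xi_{ij}]\big|^{\mu}\Big\rangle,
$$

where the $\xi_{ij}$ are independent standard Gaussians. The function $\Phi$ is continuous and homogeneous of degree $q$ in each row and each column. It is positive when all entries are positive. If $q$ is an integer, $\Phi$ is a polynomial, since odd Gaussian moments vanish. We then use it for entries of either sign.

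Put

$$
Q_\Lambda(x)=\Phi\Big(\Big[\frac1{x_i+\Lambda_j}\Big]\Big),\qquad A_\Lambda=\Delta\,Q_\Lambda.
$$

For $x_i>-\min_j\Lambda_j$, consider the integral

$$
\int_{\mathbb R^{p\times p}}dZ\,|\det Z|^\mu\exp\Big(-\frac12\sum_{i,j}(x_i+\Lambda_j)Z_{ij}^2\Big).
$$

Its Gaussian weight is the real version of the one in [14]. In polar coordinates $Z=O^TS^{1/2}$ we have $dZ\propto(\det S)^{-1/2}dS\,dO$, and the exponent is $-\frac12\operatorname{tr}(OxO^T+\Lambda)S$. Integrating over $S>0$ gives

$$
\int dO\,\det(OxO^T+\Lambda)^{-(\mu+p)/2}\propto Q_\Lambda(x)\prod_{i,j}(x_i+\Lambda_j)^{-1/2}. \tag{11}
$$

Thus $Q_\Lambda$ is analytic on $(-\min_j\Lambda_j,\infty)^p$. Moreover, $\rho$ equals $\operatorname{sgn}\Delta\cdot A_\Lambda$ up to positive analytic factors in single variables, which do not affect (4).

We need two reduction rules. Let $v'$ denote $v$ without its first row and column.

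**(R1)** If the first row is $(1,\dots,1,0,\dots,0)$ with $m$ ones, and the first $m$ columns are equal, then $\Phi(v)=\langle(\xi_1^2+\dots+\xi_m^2)^q\rangle\,\Phi(v')$.

**(R2)** If the first column is $(1/s,1/t,0,\dots,0)^T$, and the first two rows agree in all other columns, then $\Phi(v)=\langle(\xi_1^2/s+\xi_2^2/t)^q\rangle\,\Phi(v')$.

For (R1), condition on the first row of the Gaussian matrix. Rotate the first $m$ columns so that this row has only one nonzero entry. The distribution of the other rows is unchanged, and expansion of the determinant gives the rule. For (R2), condition on the first column and rotate the first two rows.

### 4.2 The Two-Level Function

The limits below produce the function

$$
g(s,t)=(t-s)\big\langle(\xi_1^2/s+\xi_2^2/t)^q\big\rangle,\qquad s,t>0.
$$

We show that

$$
\operatorname{rank}g\geq q+1\quad(q\in\mathbb N),\qquad\operatorname{rank}g=\infty\quad(q\notin\mathbb N). \tag{12}
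$$

For integer $q$, set $\gamma_i=\binom qi(2i-1)!!\,(2q-2i-1)!!$ for $0\le i\le q$, and $\gamma_{-1}=\gamma_{q+1}=0$. Then

$$
g(s,t)=\sum_{i=-1}^{q}(\gamma_i-\gamma_{i+1})\,s^{-i}t^{\,i+1-q}.
$$

The rank equals the number of nonzero coefficients. The first and last are nonzero. For $0\le i<q$, the ratio

$$
\frac{\gamma_{i+1}}{\gamma_i}=\frac{(q-i)(2i+1)}{(i+1)(2q-2i-1)}
$$

equals one only if $q=2i+1$. Hence at most one of the $q+2$ coefficients vanishes.

For non-integer $q$, put $w=\ln(t/s)$. Polar coordinates for $(\xi_1,\xi_2)$ and Laplace's integral for the Legendre function $P_q$ give

$$
g(s,t)\propto(st)^{(1-q)/2}f(w),\qquad f(w)=\sinh(w/2)\,P_q(\cosh(w/2)).
$$

Suppose $g$ has finite rank. Then the translates of $f$ span a finite-dimensional space, which also contains the derivatives of $f$. So $f$ solves a linear differential equation with constant coefficients and is an exponential polynomial. In particular, $P_q(\cosh(w/2))$ extends meromorphically to $\mathbb C$.

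However, $P_q(z)={}_2F_1(-q,q+1;1;(1-z)/2)$ is analytic off $(-\infty,-1]$, and

$$
P_q(z)\sim\frac{\sin\pi q}{\pi}\ln(1+z)\qquad(z\downarrow-1)
$$

by [16, Eq. 15.4.21]. Thus $P_q(\cosh(w/2))$ diverges logarithmically as $w$ moves from $0$ to $2\pi i$ along the imaginary axis. A meromorphic function cannot do this, and (12) follows.

### 4.3 Limits at the Empirical Eigenvalues

Let $\lambda$ be an eigenvalue of $\Lambda$, and let $\Lambda\setminus\lambda$ denote the spectrum with one copy of $\lambda$ removed. The exponent $\mu$ stays fixed under this removal. If $q$ is not an integer, we require $\lambda$ to be the smallest eigenvalue.

Multiplying the first row of the argument of $\Phi$ by $\varepsilon$ and using (R1), we obtain

$$
\lim_{\varepsilon\downarrow0}\varepsilon^qA_\Lambda(-\lambda+\varepsilon,x)=c\,A_{\Lambda\setminus\lambda}(x)\prod_i(x_i+\lambda),\qquad c>0.
$$

By antisymmetry, the variable sent to $-\lambda$ may be taken among the parameters $z$ in (4). Therefore

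$$
\operatorname{rk}_{a,a'}A_{\Lambda\setminus\lambda}\le\operatorname{rk}_{a,a'}A_\Lambda, \tag{13}
$$

as long as at least $a+a'$ variables remain.

Suppose $\Lambda$ is not a multiple of the identity. By (13) we may remove copies of its smallest eigenvalue $\lambda$ until that eigenvalue is simple. At least two variables remain. Multiplying the first column by $\varepsilon$ and using (R2), we then find

$$
\lim_{\varepsilon\downarrow0}\varepsilon^{q-1}A_\Lambda(-\lambda+\varepsilon s,-\lambda+\varepsilon t,z)
=g(s,t)\,\Delta(z)\,Q_{\Lambda\setminus\lambda}(-\lambda,z)\prod_i(z_i+\lambda)^2.
$$

The coefficient of $g$ is nonzero for distinct positive $z_i$. Together with (10), this gives for the original $\Lambda$

$$
\operatorname{rk}_{2,1}A_\Lambda\geq\operatorname{rank}g+1. \tag{14}
$$

For integer $q$ the function $A_\Lambda$ is rational, and we can take several such limits at once. Suppose $\Lambda$ has at least $2h$ distinct eigenvalues. By (13) we reduce to a spectrum $\lambda_1<\dots<\lambda_{2h}$. We set

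$$
x_i=-\lambda_i+\varepsilon s_i,\qquad y_i=-\lambda_i+\varepsilon t_i\qquad(1\le i\le h)
$$

and multiply the first $h$ columns of the argument of $\Phi$ by $\varepsilon$.

In the limit, column $i\le h$ has the entries $1/s_i$ and $1/t_i$ in the rows of $x_i$ and $y_i$, and zeros elsewhere. In column $j>h$ both of these rows have the positive entry $1/(\lambda_j-\lambda_i)$. Applying (R2) $h$ times yields

$$
\lim_{\varepsilon\downarrow0}\varepsilon^{h(q-1)}A_\Lambda(x,y)
=\pm\,\Delta(\lambda_1,\dots,\lambda_h)^4\,\Phi\Big(\Big[\frac1{\lambda_{h+j}-\lambda_i}\Big]_{i,j\le h}\Big)\prod_{i=1}^hg(s_i,t_i).
$$

The constant is nonzero, and rank is multiplicative under Kronecker products. Hence, for the original $\Lambda$,

$$
\operatorname{rk}_{h,h}A_\Lambda\geq(q+1)^h. \tag{15}
$$

## 5 Number of Pfaffians in the Real Ensemble

We combine the two preceding sections. Here $\Lambda$ has $d\geq2$ distinct eigenvalues.

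### 5.1 Lower and Upper Bounds

If $\mu$ is not an even integer, then (12) and (14) give $\operatorname{rk}_{2,1}A_\Lambda=\infty$. Theorem 1 excludes every finite representation (2), whatever the finite particle numbers $M_r$ are.

Let $\mu=2q$ be even. Theorem 1, (12) and (14) give $3\mathcal R\geq q+2$. With the even number $h=2\lfloor d/4\rfloor$, Theorem 1 and (15) give

$$
4^h\,\mathcal R\geq\binom{2h}{h}\mathcal R\geq(q+1)^h.
$$

For the upper bound, let $\chi(x)=\prod_\lambda(x+\lambda)$, where the product runs over the distinct eigenvalues. Since $\Phi$ is homogeneous of degree $q$ in each row, $A_\Lambda(x)\prod_i\chi(x_i)^q$ is an antisymmetric polynomial. Its degree in each variable is less than $N=p+q(d-1)$. Therefore $\rho$ is a linear combination of the $\binom Np$ functions

$$
\operatorname{sgn}\Delta(b)\,\det\big[b_i^{\,l_j}\psi(b_i)\big],\qquad0\le l_1<\dots<l_p<N, \tag{16}
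$$

where

$$
\psi(b)=b^{(n_2-p-1)/2}\chi(b)^{-q}\prod_{j=1}^p(b+\Lambda_j)^{-1/2}.
$$

Each $b^l\psi(b)$ with $l<N$ is integrable at zero because $n_2>p-1$. At infinity it is $O(b^{-1-(n_1-p+1)/2})$, which is integrable because $n_1>p-1$. Each function (16) is $|\Delta(b)|\prod_i\psi(b_i)$ times a Schur polynomial, so it is non-negative. It is thus proportional to a probability density of the form (3).

We arrive at our second main result.

**Theorem 2.** *Let $p\geq3$, $n_1,n_2>p-1$ and $\mu=n_1+n_2-p$. Let $\Lambda$ have $d\geq2$ distinct eigenvalues.*

*(i) If $\mu$ is not an even integer, then $\mathcal R=\infty$. No finite representation (2) exists even if each kernel may have any finite number of particles.*

*(ii) If $\mu$ is an even integer, then*

$$
\max\left\{\frac{\mu+4}{6},\ \Big(\frac{\mu+2}{8}\Big)^{2\lfloor d/4\rfloor}\right\}\le\mathcal R\le\binom{p+\mu(d-1)/2}{p}. \tag{17}
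$$

The terms used for the upper bound are Pfaffian point processes with exactly $p$ particles. Integrating out variables therefore expresses every $k$-point correlation function as the same linear combination of Pfaffians.

The right side of (17) is at most $(e(\mu+2)/2)^p$. Since $\mu>p-2$, we obtain for even $\mu$ and $d=p$

$$
\big(\tfrac12-o(1)\big)\,p\ln\mu\le\ln\mathcal R\le\big(1+o(1)\big)\,p\ln\mu\qquad(p\to\infty), \tag{18}
$$

uniformly in $n_1$, $n_2$ and $\Lambda$.

### 5.2 A Single Pfaffian

By Theorem 2, $\mathcal R=1$ forces $\mu=2$. The inequality $\mu>p-2$ then gives $p=3$ and $n_1+n_2=5$.

This case does occur. For $\mu=2$, the function $\Phi$ is the permanent. Borchardt's identity [15] states that

$$
\operatorname{per}\Big[\frac1{b_i+\Lambda_j}\Big]\det\Big[\frac1{b_i+\Lambda_j}\Big]=\det\Big[\frac1{(b_i+\Lambda_j)^2}\Big].
$$

Together with Cauchy's determinant and (11), it gives

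$$
\rho(b)\propto\operatorname{sgn}\Delta(b)\,\frac{\det[(b_i+\Lambda_j)^{-2}]}{\Delta(\Lambda)}\prod_{i}b_i^{(n_2-4)/2}\prod_{i,j}(b_i+\Lambda_j)^{1/2}. \tag{19}
$$

When eigenvalues of $\Lambda$ coincide, the corresponding columns are replaced by derivatives. The resulting one-variable functions are $O(b^{(n_2-4)/2})$ at zero and $O(b^{-n_1/2})$ at infinity. They are integrable since $n_1,n_2>2$, so (19) has the form (3). This proves our third main result.

**Theorem 3.** *Let $p\geq3$ and $n_1,n_2>p-1$, and let $\Lambda$ be non-scalar. The eigenvalues of the real correlated Jacobi ensemble form a Pfaffian point process if and only if $p=3$ and $n_1+n_2=5$. In particular, they never do so for integers $n_1,n_2\geq p$.*

### 5.3 Double Degeneracy

Let $n_1,n_2\ge p$ be integers and let $\Lambda$ have $p$ distinct eigenvalues. The proposal of [1] replaces $(p,n_1,n_2,\Lambda)$ by $(2p,2n_1,2n_2,\Lambda\otimes\mathbb 1_2)$. This replaces $\mu$ by $2\mu$ and leaves $d$ unchanged. In terms of the original parameters, Theorem 2 gives

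$$
\Big(\frac{\mu+1}{4}\Big)^{2\lfloor p/4\rfloor}\le\mathcal R_{\rm doubled}\le\binom{2p+\mu(p-1)}{2p}. \tag{20}
$$

The example in Fig. 3 of [1] has $p=d=32$, $n_1=71$ and $n_2=68$, so $\mu=107$. Its Pfaffian rank is infinite. After doubling the rank is finite, but at least $27^{16}>10^{22}$.

## 6 Wishart Ensemble and GOE with a Source

Both ensembles have eigenvalue densities equal to $|\Delta(x)|\,G_Y(x)$ up to positive analytic factors in single variables, where

$$
G_Y(x)=\int_{\mathrm O(p)}dO\,\exp(-\operatorname{tr}YOxO^T).
$$

For the Wishart ensemble with covariance $C$ we have $Y=C^{-1}/2$. For the weight $\exp(-\operatorname{tr}(H-H_0)^2/2)$ on real symmetric matrices we have $Y=-H_0$. The function $G_Y$ is entire, so rank bounds extend to all real arguments.

Let $2\le l<p$ and $s\in\mathbb R^l$, and fix $z\in\mathbb R^{p-l}$ with distinct entries. Conditioning on the span $U$ of the first $l$ columns of $O$ gives

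$$
G_Y(T+s_1,\dots,T+s_l,z)=\int dU\,e^{-T\operatorname{tr}Y_U}\,G_{Y_U}(s)\,G_{Y_{U^\perp}}(z),
$$

where $Y_U$ is the compression of $Y$ to $U$. After division by the value at $s=0$, this is an average of $G_{Y_U}(s)$ with respect to a probability measure.

As $T\to+\infty$, the measure concentrates on the subspaces minimizing $\operatorname{tr}Y_U$. By Cauchy interlacing, the spectrum of $Y_U$ there consists of the $l$ smallest eigenvalues of $Y$. As $T\to-\infty$ we obtain the $l$ largest. The Vandermonde determinant contributes $\Delta(s)$ times factors in single variables. Hence $\operatorname{rk}_{1,1}(\Delta G_Y)$ cannot increase when we keep only the $l$ smallest or the $l$ largest eigenvalues of $Y$.

Let the smallest eigenvalue have multiplicity $m<p$. We keep the $m+1$ smallest eigenvalues, and then the two largest of those. Two distinct values $y_1<y_2$ remain, and

$$
(t-s)\,G_{(y_1,y_2)}(s,t)=e^{-(y_1+y_2)(s+t)/2}\,(t-s)\,I_0\big(\delta(t-s)\big),\qquad\delta=\frac{y_2-y_1}2,
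$$

with $I_0$ the modified Bessel function.

As in section 4.2, finite rank would make $wI_0(\delta w)$ an exponential polynomial. But its Laplace transform $\zeta(\zeta^2-\delta^2)^{-3/2}$ is not rational. The rank is therefore infinite, and (10) and Theorem 1 give our fourth main result.

**Theorem 4.** *Let $p\geq3$. Consider the real Wishart ensemble with $n>p-1$ degrees of freedom and non-scalar positive definite covariance, or the GOE with a non-scalar source. Its joint eigenvalue density has no finite representation (2) by kernels with finitely many particles. In particular, the eigenvalues form neither a Pfaffian process nor a finite mixture of Pfaffian processes.*

This includes doubly degenerate covariances. It also includes a single spike, so the contour integral of [6, 7] cannot be replaced by a finite sum of Pfaffian ensembles.

## 7 Conclusions

The determinantal structure found in [1] for complex matrices has no Pfaffian counterpart for real matrices when $p\geq3$, the degrees of freedom are integers $n_1,n_2\ge p$, and $C_F$ and $C_B$ are not proportional. No evaluation of the orthogonal group integral can change this. Allowing real degrees of freedom adds exactly one exceptional family, Eq. (19).

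For such correlations, finite sums of Pfaffians with finitely many particles exist exactly when $n_1+n_2-p$ is even. Double degeneracy therefore changes the algebraic structure of the Jacobi ensemble when this number is odd. By (20), however, the resulting sums are very long. In the Wishart ensemble the Pfaffian rank stays infinite after doubling.

Our bounds concern exact representations of the whole eigenvalue distribution. They do not exclude Pfaffian formulas for individual observables, such as the one in [10], or Pfaffian limits at large $p$. Two questions remain open. The bounds on $\ln\mathcal R$ in (18) differ by a factor of two. We have also not treated signed sums of kernels with unbounded particle number whose higher Pfaffians cancel.

## A Kernels with Finitely Many Particles

We prove the lemma of section 3.1. For a finite set $S$ with $|S|>M$, let $N(S)\subset\bigoplus_{x\in S}\Pi_x$ be the null space of the matrix $K(S)=[K(x,y)]_{x,y\in S}$. Its dimension is even and positive. We first establish three facts.

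**(F1)** *A nonzero vector of $N(S)$ has nonzero components at $M+1$ or more points.*

Otherwise it would give a null vector of $K(T)$ for some $M$-subset $T$.

**(F2)** *If $|S|\geq M+2$ and $\dim N(S)=2$, then every projection $N(S)\to\Pi_x$ has rank at most one.*

Otherwise $\bigoplus_{y\ne x}\Pi_y$ is a complement of $N(S)$. The form is non-degenerate on such a complement, which contradicts $\operatorname{Pf}K(S\setminus\{x\})=0$.

**(F3)** *If $|Z|=M+3$, then $\dim N(Z)\geq4$.*

Choose any three points $x,y,z\in Z$, and let $T$ consist of the other $M$ points. Consider the Schur complement of $K(T)$ in $K(Z)$. Its diagonal blocks vanish, because the Pfaffians on $M+1$ points vanish. Its off-diagonal blocks are singular, because the Pfaffians on $M+2$ points vanish. As a two-form it therefore equals

$$
\alpha_{xy}\wedge\alpha_{yx}+\alpha_{xz}\wedge\alpha_{zx}+\alpha_{yz}\wedge\alpha_{zy},
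$$

where each $\alpha_{uv}$ is a linear form on $\Pi_u$, possibly zero. Its Pfaffian is

$$
\pm\det(\alpha_{xy},\alpha_{xz})\det(\alpha_{yx},\alpha_{yz})\det(\alpha_{zx},\alpha_{zy}),
$$

and this vanishes because $\operatorname{Pf}K(Z)=0$. If, for example, the first factor is zero, then the Schur complement has a null vector in $\Pi_x$. This vector lifts to a vector of $N(Z)$ that vanishes at $y$ and $z$. Thus, for any three points of $Z$, some nonzero vector of $N(Z)$ vanishes at two of them.

Now suppose $\dim N(Z)=2$. Let $N_x\subset N(Z)$ be the subspace of vectors vanishing at $x$. It is nonzero by (F2). By (F1), no nonzero vector vanishes at three points. Hence $N_x=N(Z)$ for at most one $x$. For the other points $N_x$ is a line, and no line occurs more than twice.

There are at least $M+2\geq5$ such points, so three of them have distinct lines. No nonzero vector vanishes at two of these three points. This contradiction proves (F3).

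We can now prove the lemma. For $|S|=M+2$ the rank of $K(S)$ is at least $2M$, so $\dim N(S)$ is $2$ or $4$. By Ramsey's theorem we may assume that it has the same value for all such $S$.

If the value is $4$, all blocks of the Schur complement with respect to a fixed $M$-subset vanish. Then $\dim V=2M$, which is case (a).

Suppose the value is $2$. Let $|S|=M+2$ and $z\notin S$. By (F3), the vectors of $N(S\cup\{z\})$ vanishing at $z$ form a space of dimension at least two. This space is contained in $N(S)$ and therefore equals it. Since $z$ is arbitrary, $N(S)$ lies in the radical of $\Omega$.

For each $(M+1)$-subset $X$, choose a point $y\notin X$. By (F2) there is a nonzero $n_X\in N(X\cup\{y\})$ vanishing at $y$. It lies in the radical, and by (F1) its support is exactly $X$.

If $x\in X\cap X'$ and $|X\cup X'|=M+2$, then $n_X$ and $n_{X'}$ both belong to $N(X\cup X')$. By (F2) their components at $x$ are proportional. Any two $(M+1)$-subsets containing $x$ are connected by such exchanges of one point. The component of $n_X$ at $x$ therefore spans a line $\mathbb Ce_x$ that does not depend on $X$.

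The relations $n_X$ show that any $M+1$ of the vectors $e_x$ are dependent in $V$. Any $M$ of them are independent, because $K(T)$ is invertible for $|T|=M$. This is case (b). ∎
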